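# NULLSPACE ESTIMATION FOR GENERAL GAUSSIAN NOISE: THE FINITE-SAMPLE GAP TO THE CRAMÉR-RAO BOUND

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of the nullspace of an $M\times N$ matrix of known rank $r<N\le M$, observed in Gaussian noise with a known positive definite covariance. Viberg and McKelvey attain the Cramér-Rao Bound (CRB) to first order as the noise vanishes with everything else fixed. We give a finite-sample theory. Let $\sigma^2$ and $\kappa$ be the norm and condition number of the covariance. Suppose that the first $r$ signal columns have smallest singular value at least $t_0$, where $t_0^2\gtrsim\sigma^2\sqrt{rM}$. Given $t_0$, we construct a non-iterative estimator whose whole mean square error matrix is at most $1+O(\kappa\sigma^2M/t_0^2)$ times the CRB. Conversely, for every covariance, no estimator achieves a uniform factor below $1+\Omega(\kappa^{-4}\sigma^2M/t_0^2)$, provided $M\ge2r$ and $M\gtrsim\kappa^5$. All implied constants are absolute.**

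## I. Introduction

Fitting a low-rank matrix to noisy data is a basic step in signal processing and multivariate statistics. In white noise it is done by the Singular Value Decomposition (SVD). In colored noise, Maximum Likelihood leads to a weighted approximation problem, which is NP-hard in general [4] and is often attacked by searching for the nullspace [2], [3]. Viberg and McKelvey [1] showed that a non-iterative NullSpace Estimator (NSE) attains the CRB to first order in the noise level. Their theorem keeps the dimensions, the signal and the noise color fixed, and they list the analysis for large $M$ as future work.

This paper determines how closely the CRB can be approached at finite Signal-to-Noise Ratio (SNR). The noise is Gaussian with known covariance, and all its entries may be correlated. Theorem 1 gives a modified NSE whose Mean Square Error (MSE) matrix equals the CRB up to a factor $1+O(\delta^2)$, once the explicit quantity $\delta$ in (2) is below an absolute constant. No other condition is placed on the rank, the coherence or the condition number of the signal. The original NSE can be arbitrarily inefficient in this regime.

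Theorem 2 treats the best factor that any estimator can guarantee. In the notation of the abstract, take $\kappa$ bounded and $M\ge 2r$ large. The best factor is then $1+\Theta(\sigma^2M/t_0^2)$ for every covariance, throughout the range $t_0^2\gtrsim\sigma^2\sqrt{rM}$. This includes large $M$ at fixed SNR, where the CRB is not uniformly attainable. When $\kappa\sigma^2M\le t_0^2$, we also find the exact order in $\kappa$ for the worst covariance. Earlier work and the origin of our tools are discussed in Section V.

## II. The Reduced Rank Model

We observe
$$Y=X+E\in\mathbb R^{M\times N},\qquad \operatorname{vec}E\sim\mathcal N(0,C),$$
where $X$ is deterministic of rank $r$ and $1\le r<N\le M$. Both $r$ and $C\succ0$ are known. For an $M\times N$ matrix, the subscripts 1 and 2 denote the first $r$ and the last $N-r$ columns. As in [1], $L=X_1$ has full rank, so that
$$X=LR,\quad R=[I_r,\ R_2],\qquad X\mathbf N=0,\quad \mathbf N=\begin{bmatrix}\mathbf N_1\\ I_{N-r}\end{bmatrix},\quad \mathbf N_1=-R_2. \tag{1}$$
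The parameter of interest is $\eta=\operatorname{vec}\mathbf N_1$.

Write $\|\cdot\|$ for the spectral norm and $s_r(\cdot)$ for the $r$th singular value. Put $\sigma^2=\|C\|$, $\kappa=\|C\|\|C^{-1}\|$, $s=s_r(X)$ and $t=s_r(L)\le s$. Define
$$\delta^2=\kappa\sigma^2\Big(\frac M{s^2}+\frac r{t^2}\Big). \tag{2}$$
The letter $c$ denotes positive absolute constants that may change between occurrences. In all proofs we rescale so that $\sigma=1$.

## III. The Cramér-Rao Bound

By [1, Theorems 1 and 2], the CRB for $\eta$, with $L$ unknown, is $J^{-1}$, where
$$J=(I\otimes L^T)W(I\otimes L),\qquad W=\{(\mathbf N^T\otimes I)C(\mathbf N\otimes I)\}^{-1}. \tag{3}$$
The first-order error of the optimally weighted NSE is
$$\xi=-J^{-1}(I\otimes L^T)W\operatorname{vec}(E\mathbf N)\sim\mathcal N(0,J^{-1}).$$

We need a geometric form of this bound. Let $\langle A,A'\rangle=\operatorname{tr}(A^TA')$ and $\langle A,A'\rangle_C=(\operatorname{vec}A)^TC\operatorname{vec}A'$. With $\sigma=1$ we have $\|\cdot\|_C\le\|\cdot\|_F\le\sqrt\kappa\|\cdot\|_C$.

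Fix a nonzero $B\in\mathbb R^{r\times(N-r)}$, and set
$$b=\operatorname{vec}B,\quad v=b^TJ^{-1}b,\quad A=-(L^+)^TB\mathbf N^T,\quad \mathcal S_0=\{G\mathbf N^T:L^TG=0\}.$$
Then $b^T\xi=\langle u,E\rangle$, where $u=-G_b\mathbf N^T$ and $\operatorname{vec}G_b=W(I\otimes L)J^{-1}b$. From (3) we get $L^TG_b=B$ and $\langle G\mathbf N^T,u\rangle_C=-\operatorname{vec}(L^TG)^TJ^{-1}b$. Hence
$$u-A\in\mathcal S_0,\qquad \langle u,\mathcal S_0\rangle_C=0,\qquad \|u\|_C^2=v. \tag{4}$$
Since $\langle A,\mathcal S_0\rangle=0$, it follows that
$$\|A\|_F^2+\|u-A\|_F^2=\|u\|_F^2\le\kappa v. \tag{5}$$

## IV. The Modified Nullspace Estimator

The estimator starts from an instrumental variable solution of $X\mathbf N=0$. It then removes the part of the error that can be predicted from a Schur complement of the data. Both quantities are evaluated at a complex matrix, which cancels their bias up to exponentially small terms.

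For a square matrix $H$, let $H^\sharp$ be its pseudo-inverse after singular values below $\sigma$ have been set to zero. The transpose $T$ never includes conjugation. Draw independent matrices $\Gamma_0,\dots,\Gamma_3$ distributed as $E$, and put
$$Y^{(j)}=Y+\sqrt3\,\big(\Gamma_j-\tfrac13(\Gamma_1+\Gamma_2+\Gamma_3)\big),\qquad j=1,2,3.$$
The noises $E^{(j)}=Y^{(j)}-X$ are independent, have covariance $3C$, and average to $E$. One pass consists of three steps.

1. Compute full singular bases $[U,U_\perp]$ and $[V,V_\perp]$ of $Y^{(1)}$, with the $r$ leading vectors in $U$ and $V$. For any data matrix $Y'$ define
$$\Phi(Y')=-(U^TY_1')^\sharp U^TY_2'.$$
2. With $Z=Y^{(3)}+i\sqrt3\,\Gamma_0$ and $\Psi=V_\perp\otimes U_\perp$, compute
$$S=U_\perp^T\big(Z-ZV(U^TZV)^\sharp U^TZ\big)V_\perp,\qquad \operatorname{vec}\hat E=C\Psi(\Psi^TC\Psi)^{-1}\operatorname{vec}\operatorname{Re}S.$$
3. With $\tilde H=U^TY^{(2)}_1$ and $\tilde{\mathbf N}=[\Phi(Y^{(2)})^T,\ I]^T$, output
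$$\operatorname{Re}\Phi(Z)+\tilde H^\sharp U^T\hat E\tilde{\mathbf N}. \tag{6}$$

The estimate $\hat\eta$ is the vectorized average of (6) over the three cyclic shifts of $(Y^{(1)},Y^{(2)},Y^{(3)})$. It requires no knowledge of $s$ or $t$.

### A. Performance Analysis

**1) Gaussian tools.** Let $\Xi=Z-X$. A *block of size $k$* is a matrix with at most $k$ rows and columns, obtained from $\Xi$ or some $E^{(j)}$ by a fixed real linear map of Frobenius-to-Frobenius norm at most 2. The standard net argument [9, Sec. 4.4] uses only the Gaussian tails of bilinear forms, and gives
$$\Pr\{\|F\|>c(\sqrt k+x)\}\le e^{-x^2},\qquad x\ge0,$$
for any such block $F$.

Thus, for $h\ge c\sqrt k$, the event $\|F\|>h/8$ has probability at most $e^{-h^2/c}$. Suppose a variable vanishes outside this event, and is bounded by a fixed polynomial in $h$ and in norms of blocks of size at most $h^2$. By Cauchy-Schwarz, its second and fourth moments are at most $ce^{-h^2/c}$. We call this the *tail estimate*.

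**Lemma 1:** Let $F_0,F_1,F_2$ be blocks of size $k$ obtained from $\Xi$, possibly dependent. Let $H$ and $K$ be fixed real matrices, with $H$ of size $r\times r$ and $s_r(H)\ge h\ge\sqrt k$. Put
$$f=\operatorname{Re}\langle K,F_1(H+F_0)^{-1}F_2\rangle\,\mathbf 1\{\|F_0\|\le h/2\}.$$
Then $\mathbb Ef=0$, $\mathbb E[fE^{(3)}]=0$ and $\mathbb Ef^2\le c\|K\|_F^2k/h^2$.

*Proof:* The law of $\Xi$ and the event in the indicator are invariant under $\Xi\mapsto e^{i\phi}\Xi$. By the Neumann series, $f(e^{i\phi}\Xi)$ is a uniformly convergent Fourier series containing only frequencies of modulus at least 2. The matrix $\operatorname{Re}(e^{i\phi}\Xi)$ contains only the frequencies $\pm1$. Since $E^{(3)}=\operatorname{Re}\Xi$, averaging over $\phi$ proves the first two claims.

Write $\Xi$ as a linear image, of norm $\sqrt3$, of a standard real Gaussian vector. The event is convex in this vector, and on it $\|(H+F_0)^{-1}\|\le2/h$. Differentiating the three factors gives
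$$\|\nabla f\|\le c\|K\|_F\Big(\frac{\|F_1\|+\|F_2\|}h+\frac{\|F_1\|\|F_2\|}{h^2}\Big)$$
in its interior. A standard Gaussian vector conditioned on a convex set satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [10]. The conditional mean of $f$ is zero, so the last claim follows. □

**2) The instrumental variable term.** In this part $U$ is any fixed matrix with $r$ orthonormal columns. Put
$$H_0=U^TL,\qquad \tilde A=-U(\tilde H^\sharp)^TB\tilde{\mathbf N}^T.$$
Since $B$ has rank at most $r$, we can write $B=B_1\Theta^T$, where $\mathbf N\Theta$ has at most $r$ columns and these are orthonormal. Then $\|\mathbf N_1\Theta\|\le1$ and $\|A\|_F=\|(L^+)^TB_1\|_F$.

For $E'\in\{\Xi,E^{(2)}\}$, the matrices $F_0=U^TE_1'$ and $F_2=U^TE'\mathbf N\Theta$ are blocks of size $r$. With $H=H_0+F_0$, the relation $X\mathbf N=0$ gives
$$\big(\Phi(X+E')-\mathbf N_1\big)\Theta=-(I-H^\sharp H)\mathbf N_1\Theta-H^\sharp F_2. \tag{7}$$
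The matrices $H^\sharp$, $HH^\sharp$, $I-H^\sharp H$ and $H(I-H^\sharp H)$ all have norm at most 1.

We first record a crude bound. Suppose that
$$\|Lx\|\le a\|H_0x\|+a'\|x\|\quad\text{for all }x\in\mathbb C^r. \tag{8}$$
Then $LH^\sharp$ and $L(I-H^\sharp H)$ have norm at most $\lambda=a(1+\|F_0\|)+a'$. Using $B_1=L^T(L^+)^TB_1$ and (7), we obtain
$$|\langle B,\Phi(Z)-\mathbf N_1\rangle|\le\sqrt r\,\lambda(1+\|F_2\|)\|A\|_F,\qquad \|\tilde A\|_F\le\lambda(2+\|F_2\|)\|A\|_F. \tag{9}$$
Here $E'=\Xi$ in the first bound and $E'=E^{(2)}$ in the second.

**Lemma 2:** Suppose $s_r(H_0)\ge h$, where $h/\sqrt r$ exceeds a large absolute constant. Put $A'=-UH_0^{-T}B\mathbf N^T$. Then
$$\langle B,\operatorname{Re}\Phi(Z)-\mathbf N_1\rangle=\langle A',E^{(3)}\rangle+f_1+f_1',$$
where $f_1$ is centered and uncorrelated with $E^{(3)}$, and
$$\mathbb Ef_1^2\le c\|A'\|_F^2\frac r{h^2},\qquad \mathbb Ef_1'^2\le c\|A'\|_F^2e^{-h^2/c},\qquad \mathbb E\|\tilde A-A'\|_F^4\le c\|A'\|_F^4\frac{r^2}{h^4}.$$

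*Proof:* Let $B_0=H_0^{-T}B_1$, so that $A'=-UB_0(\mathbf N\Theta)^T$ and $\|B_0\|_F=\|A'\|_F$. If $\|F_0\|\le h/2$, then $H^\sharp=H^{-1}$ and $H_0H^{-1}=I-F_0H^{-1}$. For $E'=\Xi$, (7) then gives
$$\langle B,\Phi(Z)-\mathbf N_1\rangle=\langle A',\Xi\rangle+\langle B_0,F_0H^{-1}F_2\rangle.$$
Lemma 1, applied to the last term, defines and bounds $f_1$.

For $E'=E^{(2)}$, we have $\tilde A=-U(H_0H^\sharp)^TB_0(\tilde{\mathbf N}\Theta)^T$. If $\|F_0\|\le h/2$, this yields
$$\|\tilde A-A'\|_F\le\|A'\|_F(2\|F_0\|+4\|F_2\|)/h.$$

Finally, the derivation of (9) also applies with $(H_0,A')$ in place of $(L,A)$ and $\lambda=1+\|F_0\|$. The tail estimate therefore handles the event $\|F_0\|>h/2$ in both cases. □

**3) The Schur complement term.** From now on $U$ and $V$ come from step 1, and $\delta\le c_0$ for a small absolute constant $c_0$. Let $\varepsilon=\|E^{(1)}\|/s$ and $\mathcal G=\{\varepsilon\le1/8\}$. Since $s_{r+1}(Y^{(1)})\le\|E^{(1)}\|$, we always have
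$$\|U_\perp^TX\|\le2s\varepsilon,\qquad \|XV_\perp\|\le2s\varepsilon. \tag{10}$$
In particular, (8) holds with $a=1$ and $a'=2s\varepsilon$. Also, the principal angles between the estimated and true column spaces have sines at most $2\varepsilon$, and likewise for the row spaces.

Let $\mathcal S=\{U_\perp KV_\perp^T\}$, with $K$ ranging over real matrices. Let $P$ and $P_0$ be the Frobenius-orthogonal projections onto $\mathcal S$ and $\mathcal S_0$. On $\mathcal G$, the angle bounds give
$$\|P-P_0\|\le4\varepsilon,\qquad s_r(U^TXV)\ge s/2,\qquad s_r(H_0)\ge t/2.$$
If $U_0$ is an orthonormal basis for the range of $L$, then $A'=U(U_0^TU)^{-1}U_0^TA$. Hence, on $\mathcal G$,
$$A'-A\in\mathcal S_0,\qquad \|A'-A\|_F\le4\varepsilon\|A\|_F. \tag{11}$$

Let $X_{jk}$ denote the blocks of $X$ in the bases of step 1. On $\mathcal G$, define
$$\mathbf N_L=U_\perp-U(X_{21}X_{11}^{-1})^T,\qquad \mathbf N_R=V_\perp-VX_{11}^{-1}X_{12}.$$
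These matrices are within $4\varepsilon$ of $U_\perp$ and $V_\perp$ in spectral norm. Because $X$ has rank $r$, they satisfy $\mathbf N_L^TX=0$ and $X\mathbf N_R=0$. If $\|U^T\Xi V\|\le s/4$, the pseudo-inverse in $S$ is an inverse. Block elimination leaves a Schur complement unchanged, so
$$S=\mathbf N_L^T\Xi\mathbf N_R-(\mathbf N_L^T\Xi V)(X_{11}+U^T\Xi V)^{-1}(U^T\Xi\mathbf N_R). \tag{12}$$

Let $\Pi$ be the $C$-orthogonal projection onto $\mathcal S$, and write $n=\Pi\tilde A=U_\perp KV_\perp^T$. The inner product of $B$ with the second term of (6) is $-\langle\tilde A,\hat E\rangle=-\langle K,\operatorname{Re}S\rangle$. Conditionally on $E^{(1)}$ and $E^{(2)}$, the matrix $K$ is fixed. On $\mathcal G$, (12) and Lemma 1 give
$$-\langle K,\operatorname{Re}S\rangle=-\langle n',E^{(3)}\rangle+f_2+f_2',\qquad n'=\mathbf N_LK\mathbf N_R^T\in\mathcal S_0. \tag{13}$$
Here $f_2$ is conditionally centered and uncorrelated with $E^{(3)}$, with conditional variance at most $c\|K\|_F^2M/s^2$. The term $f_2'$ vanishes unless $\|\Xi\|>s/4$. Moreover, $\|n'-n\|_F\le10\varepsilon\|K\|_F$.

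**4) Accuracy of the weighting.** On $\mathcal G$, put $\zeta=\varepsilon\sqrt\kappa+\|\tilde A-A'\|_F/\sqrt v$. By (5), (11) and Lemma 2 with $h=t/2$,
$$\mathbb E[\mathbf 1_{\mathcal G}\zeta^4]\le c\delta^4. \tag{14}$$
Consider the decomposition
$$\tilde A-n-u=(I-\Pi)(\tilde A-A)+(I-\Pi)(A-u)-\Pi u.$$
The first term has $C$-norm at most $\|\tilde A-A\|_F\le c\zeta\sqrt v$. Since $A-u\in\mathcal S_0$, the second has $C$-norm at most $\|(I-P)(A-u)\|_F\le4\varepsilon\sqrt{\kappa v}$. For the third, (4) gives
$$\|\Pi u\|_C^2=\langle(P-P_0)\Pi u,u\rangle_C\le4\varepsilon\sqrt{\kappa v}\,\|\Pi u\|_C.$$
Thus $\|\tilde A-n-u\|_C\le c\zeta\sqrt v$, and
$$\|K\|_F\le\|\tilde A\|_F+\sqrt\kappa\|\tilde A-n\|_C\le c(1+\zeta)\sqrt{\kappa v}. \tag{15}$$
Put $d=A'-n'-u=(A'-\tilde A)+(n-n')+(\tilde A-n-u)$. By (4), (11), (13) and the bounds just obtained,
$$d\in\mathcal S_0,\qquad \|d\|_C\le c\zeta(1+\zeta)\sqrt v. \tag{16}$$

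**5) Collecting the terms.** Write the inner product of $B$ with the error of (6) as
$$\langle u,E^{(3)}\rangle+\psi+\psi',\qquad \psi=\mathbf 1_{\mathcal G}\big(\langle d,E^{(3)}\rangle+f_1+f_2\big).$$
Lemma 2 and (13)–(16) give $\mathbb E\psi^2\le c\delta^2v$. Given $E^{(1)}$ and $E^{(2)}$, the variable $\psi$ is centered. It is also conditionally uncorrelated with $\langle u,E^{(3)}\rangle$, because $\langle d,u\rangle_C=0$. Therefore $\mathbb E[\psi\langle u,E\rangle]=0$.

On $\mathcal G$ we have $\psi'=f_1'+f_2'$, and $f_1'$ is covered by Lemma 2. For the rest, note that $\|K\|_F\le\sqrt\kappa\|\tilde A\|_F$ always holds. By (10), we also always have $\|S\|\le z+z^2$, where $z=2\|E^{(1)}\|+\|\Xi\|$. Together with (5) and (9), this bounds both $\mathbf 1_{\mathcal G}f_2'$ and $\mathbf 1_{\mathcal G^c}\psi'$ by $\sqrt v$ times a fixed polynomial in $\kappa$, $M$ and the noise norms. Since $\kappa\le t^2\le s^2$ and $M\le s^2$, the tail estimate gives
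$$\mathbb E\psi'^2\le cve^{-t^2/c}\le c\delta^4v.$$

Now average the three passes. Their leading terms average to $\langle u,E\rangle=b^T\xi$. With $\Delta\eta=\hat\eta-\eta$, we obtain
$$\mathbb E\big(b^T(\Delta\eta-\xi)\big)^2\le c\delta^2v,\qquad \big|\mathbb E[b^T(\Delta\eta-\xi)\,b^T\xi]\big|\le c\delta^2v.$$
Since $b$ was arbitrary, this establishes our first result.

**Theorem 1:** There are absolute constants $c_0,c_1>0$ such that, in the model of Section II, $\delta\le c_0$ implies
$$\mathbb E[(\Delta\eta-\xi)(\Delta\eta-\xi)^T]\preceq c_1\delta^2J^{-1}$$
and
$$(1-c_1\delta^2)J^{-1}\preceq\mathbb E[\Delta\eta\Delta\eta^T]\preceq(1+c_1\delta^2)J^{-1}.$$

In particular, along any sequence of problems with $\delta\to0$, every standardized linear combination of $\Delta\eta$ is asymptotically $\mathcal N(0,1)$. The limit studied in [1] is one such sequence.

**Remark 1:** The deterministic estimator $\mathbb E[\hat\eta\mid Y]$ satisfies the same bounds. For fixed $X$, the vector $\xi$ is a function of $Y$. Conditioning therefore preserves the cross term and cannot increase the second moment of the remainder. □

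### B. Minimax Optimality

We next ask whether the excess over the CRB is necessary, and what happens when $\delta$ is large. Let $\rho^*(C,t_0)$ be the infimum of all $\rho$ for which some estimator satisfies
$$\mathbb E[\Delta\eta\Delta\eta^T]\preceq\rho J^{-1}\quad\text{for every rank-}r\text{ matrix }X\text{ with }s_r(L)\ge t_0. \tag{17}$$
The estimator may be biased or randomized, and it may depend on $t_0$.

**Theorem 2:** There is an absolute constant $c_2$ with the following properties. Assume $t_0^2\ge c_2\sigma^2\sqrt{rM}$, and put $\delta_0^2=\kappa\sigma^2M/t_0^2$.

(a) For every $C$, a non-iterative estimator satisfies (17) with $\rho=1+c_2\delta_0^2$.

(b) For every $C$ with $M\ge\max(2r,c_2\kappa^5)$,
$$\rho^*(C,t_0)\ge1+\frac{\delta_0^2}{c_2\kappa^5}.$$

(c) Let $M\ge\max(2r,c_2)$. For any $\sigma$ and $\kappa\ge1$ with $\delta_0\le1$, there is a diagonal $C$ with these parameters such that
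$$\rho^*(C,t_0)\ge1+\delta_0^2/c_2.$$

*Proof:* The proof is given in the Appendix.

Under the assumptions of (b) and for bounded $\kappa$, it follows that $\rho^*\to1$ if and only if $t_0^2/(\sigma^2M)\to\infty$, whatever the noise color. Part (c) shows that the factor $\kappa$ in (a) cannot be reduced in general.

### C. Computational Cost

Each pass needs one SVD of an $M\times N$ matrix, three $r\times r$ pseudo-inverses, and one positive definite linear system in $(M-r)(N-r)$ unknowns. For dense $C$ the total is $O(M^3N^3)$ flops, the same order as a Cholesky factorization of $C$.

## V. Relation to Previous Work

The closest result is [1], which builds on the nullspace formulations of [2], [3]. The parameterization (1) and the bound (3) are taken from there. Theorem 1 replaces its first-order statement by a bound on the actual MSE of a modified estimator, uniformly in the problem size. Example 1 below shows that a modification is needed.

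A variance term of relative order $\sigma^2M/t^2$ is classical for errors-in-variables models with identically distributed noise rows [11]. Asymptotic normality of weighted total least squares with independent heteroscedastic rows is proved in [12]. For i.i.d. noise, Cai and Zhang [13] found minimax subspace rates containing the corresponding term. Rates up to a constant factor do not determine $\rho^*-1$ when it is small. Higher-order expansions for the SVD nullspace estimate appear in [14].

Agterberg, Lubberts and Priebe [15] prove entrywise normal approximations with dependence inside rows, assuming independent rows and incoherence. Chen, Fan, Ma and Yan [16] attain the CRB in incoherent matrix completion with independent noise. Koltchinskii and Zhilova [17] estimate smooth functionals in Gaussian shift models with general covariance. Their efficiency bound is that of the unconstrained model, and does not include the gain from the rank constraint. We know of no earlier counterpart of Theorems 1 and 2 for unstructured $C$.

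Several of our tools are known. Adding imaginary noise to remove bias goes back to Stefanski [5] and Novick and Stefanski [6]. Splitting a Gaussian observation with synthetic noise is standard, see [7], as is exchanging the roles of subsamples [8]. The lower bounds use the van Trees inequality [18] and Gaussian averaging over the nuisance factor, a device also used in [13]. What makes the uniform upper bound possible here is the exact identity (12), which confines all nonlinearity in $Z$ to matrix products and inverses that do not involve $C$.

## VI. Examples

**Example 1** *Correlated columns.* Let $N=2$, $r=1$ and $X=[\ell,0]$ with $\|\ell\|=t$. Let the noise rows be independent, with unit variances and correlation $1/2$. The CRB is $1/t^2$. The weighting in [1] is a multiple of the identity, so the NSE equals $-y_1^Ty_2/\|y_1\|^2$.

If $\sqrt M\ll t\ll M$, then $y_1^Ty_2\sim M/2$ and $\|y_1\|^2\sim t^2$ in probability. The standardized error of the NSE thus has size $M/(2t)\to\infty$. The pre-conditioned NSE of [1] coincides here with the SVD estimate and has the same leading error. In contrast, $\delta\to0$, so the modified estimator is efficient.

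**Example 2** *Large $M$ at fixed SNR.* Fix $r$, $\kappa$ and $\nu>0$, and let $t_0^2=\nu\sigma^2M$. For all large $M$, Theorem 2 gives
$$\frac1{c_2\kappa^4\nu}\le\rho^*-1\le\frac{c_2\kappa}\nu.$$
The CRB therefore has the correct order but is not uniformly attainable. If the signal is also spread over the columns, so that $s^2\gtrsim\nu\sigma^2MN$, then $\delta^2=O(1/N)$. Theorem 1 then gives efficiency at fixed SNR as $N\to\infty$.

## VII. Conclusions

For Gaussian noise of known color, a non-iterative nullspace estimator attains the CRB up to a factor $1+O(\delta^2)$ whenever $\delta\le c_0$. Under the size conditions of Theorem 2, the order of the unavoidable excess is determined for every covariance of bounded condition number. We have not evaluated the absolute constants, and the upper bounds are weak when $\kappa$ is very large, as in missing data models. The sharp dependence on $\kappa$ for $\delta_0>1$ and the extension to non-Gaussian noise remain open.

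## Appendix

### A. Proof of Theorem 2(a)

On the class in (17) we have $\delta^2\le2\delta_0^2$. If $2\delta_0^2\le c_0^2$, Theorem 1 applies. Otherwise it suffices to achieve $\rho=c\delta_0^2$. Put $\tau=8M/(c_0^2t_0^2)$.

Suppose $\tau\le1$. Add independent white noise of variance $\tau$ to $Y$. For the covariance $C+\tau I$, the quantity (2) is at most $8M/(\tau t_0^2)=c_0^2$. Since $C+\tau I\preceq(1+\kappa\tau)C$, Theorem 1 and (3) give $\rho\le c(1+\kappa\tau)\le c\delta_0^2$.

Suppose $\tau>1$. Take for $U$ an orthonormal basis of the range of $Y_1^{(1)}$, and use the estimator $\operatorname{Re}\Phi(Z)$. Put
$$a=2(1+\|E^{(1)}\|/t),\qquad a'=2\|U_0^TE_1^{(1)}\|.$$
Let $x$ be a complex unit vector with $l=\|Lx\|\ge a'$. Projecting $Lx$ onto $Y_1^{(1)}x$ and using $l\ge t$ gives
$$\|H_0x\|\ge\frac{l(l-a'/2)}{l+\|E^{(1)}\|}\ge\frac la.$$
Thus (8) always holds.

Let $\bar a=c(1+\sqrt M/t)$. The event $\{a'\le t,\ a\le\bar a\}$ fails with probability at most $2e^{-t^2/c}$. On it, $\|LH_0^{-1}\|\le\bar a$. Hence $\|A'\|_F\le\bar a\|A\|_F$ and $s_r(H_0)\ge t/\bar a$. Since $t^2\ge c_2\sqrt{rM}$, the number $t/\bar a$ is a large multiple of $\sqrt r$. Lemma 2 bounds the conditional MSE in direction $B$ by $c\bar a^2\|A\|_F^2$.

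By (9) and Cauchy-Schwarz, the complementary event contributes at most $c\bar a^2r^3e^{-t^2/c}\|A\|_F^2\le c\bar a^2\|A\|_F^2$. By (5), the total is at most $c\kappa(1+M/t_0^2)v\le c\delta_0^2v$, where the last step uses $\tau>1$. □

### B. An information inequality

Consider a Gaussian model whose mean and positive definite covariance depend smoothly on $\beta\in[-\omega,\omega]$. Let $\mathcal I(\beta)$ be its Fisher information and $\mathcal R(\beta)$ the MSE of an estimator of $\beta$. The density $q=\omega^{-1}\cos^2(\pi\beta/(2\omega))$ satisfies $\int q'^2/q=\pi^2/\omega^2$. If $p_\beta$ is the model density, integration by parts gives $\iint(\hat\beta-\beta)\,\partial_\beta(qp_\beta)=1$. Cauchy-Schwarz then yields the weighted van Trees inequality [18]:
$$1\le\int qw\mathcal R\cdot\int\frac qw\Big(\mathcal I+\frac{q'^2}{q^2}\Big) \tag{18}$$
for every positive continuous function $w$.

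Suppose that $\mathcal R\le\rho/w$, and that for some constants $\bar w,k,\Lambda$,
$$\bar w/k\le w\le\bar w,\qquad w-\mathcal I\ge\Lambda\ge2k\pi^2/\omega^2.$$
The second integral in (18) is then at most $1-\Lambda/(2\bar w)$, so
$$\rho\ge1+\frac{\Lambda}{2\bar w}. \tag{19}$$

In the remaining proofs we fix an estimator satisfying (17), write $t$ for $t_0$, and put $m=M-r\ge M/2$. The target $\beta$ is the $(r,1)$ entry of $R_2$, its CRB is $v$, and $e_j$ denotes a coordinate vector. A dot denotes differentiation in $\beta$.

### C. Proof of Theorem 2(b)

**A least favorable curve.** Write $\|G\|_W^2=(\operatorname{vec}G)^TW\operatorname{vec}G$. By (3),
$$\alpha:=1/v=\min\{\|LD\|_W^2:D_{r1}=1\}. \tag{20}$$
Let $D_0$ be the minimizer. Consider the region where $\|R_2\|\le1$ and all singular values of $L$ lie in $[2t,4t]$. There,
$$\tfrac12I\preceq W\preceq\kappa I,\qquad 2t^2\le\alpha\le16\kappa t^2,\qquad \|D_0\|_F^2\le8\kappa.$$

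Start from $R_2=0$ and an $L$ whose singular values all equal $3t$. Follow the smooth vector field on $(L,R_2)$ given by the $\beta$-column of the inverse Fisher matrix, divided by $v$. The resulting curve is parameterized by $\beta$ and satisfies
$$\dot R_2=D_0,\qquad (\operatorname{vec}\dot X)^TC^{-1}\operatorname{vec}\dot X=\alpha.$$
In particular $\|\dot L\|_F\le4t\sqrt\kappa$. The curve therefore exists and stays in the region for $|\beta|\le\omega=1/(5\sqrt\kappa)$.

**Randomizing one column.** Along this curve, replace $L$ by $L+ge_r^T$, where
$$g\sim\mathcal N(0,\gamma Q),\qquad Q=I-LL^+,\qquad \gamma=1/(c_3\kappa^3).$$
Here $c_3$ is a large absolute constant, chosen before $c_2$. Since $L^Tg=0$, the perturbed signal remains in the class (17).

After averaging over $g$, the data are Gaussian with mean $LR$ and covariance $\Sigma=C+\gamma\,pp^T\otimes Q$, where $p=R^Te_r$. We have $\|p\|^2\le2$ and $\|\dot p\|+\|\dot Q\|_F\le c\sqrt\kappa$. Consequently
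$$\mathcal I\le\alpha+\tfrac12\kappa^2\|\dot\Sigma\|_F^2\le\alpha+c\kappa^3\gamma^2M\le\alpha+\gamma M/16. \tag{21}$$

**The average CRB.** Let $v_g$ be the CRB at the perturbed signal. Define $G$ by $\operatorname{vec}G=W\operatorname{vec}(LD_0)$, so that $\|G\|_F^2\le16\kappa^2t^2$. For $D=D_0+\Delta$ with $\Delta_{r1}=0$, optimality in (20) gives $\langle G,L\Delta\rangle=0$. Using $L^Tg=0$ and $\|e_r^TD\|\ge1$, we get
$$\|(L+ge_r^T)D\|_W^2\ge\alpha+2e_r^TDG^Tg+2t^2\|\Delta\|_F^2+\tfrac12\|g\|^2.$$
Minimizing over $\Delta$ shows that
$$\frac1{v_g}\ge y:=\alpha+2e_r^TD_0G^Tg+\frac{\|g\|^2}2-\frac{\|G^Tg\|^2}{2t^2}.$$
Also $1/v_g\ge2t^2$, directly from (20). Gaussian moment formulas give
$$\mu:=\mathbb Ey\ge\alpha+\gamma m/2-8\gamma\kappa^2\ge2t^2,\qquad \operatorname{Var}y\le c(\gamma\kappa^3t^2+\gamma^2M+\gamma^2\kappa^4).$$

We claim that
$$v_g\le\frac1\mu-\frac{y-\mu}{\mu^2}+\frac{(y-\mu)^2}{2t^2\mu^2}.$$
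For $y\ge2t^2$, the right side is at least $1/y$, with equality at $y=2t^2$. For smaller $y$ it is at least $1/(2t^2)$, because it is decreasing on $y\le\mu$. This proves the claim.

Taking expectations, and using $t\ge1$ and $M\ge c_2\kappa^5$, we obtain
$$\mathbb Ev_g\le\frac1{\mu-\operatorname{Var}(y)/(2t^2)}\le\frac1w,\qquad w=\alpha+\gamma M/8.$$
The MSE in the averaged model is thus at most $\rho/w$. By (21), we may apply (19) with $\Lambda=\gamma M/16$, $k=8\kappa$ and $\bar w=16\kappa t^2+\gamma M/8$. The requirement $\Lambda\ge400\pi^2\kappa^2$ follows from $M\ge c_2\kappa^5$. Hence
$$\rho\ge1+\frac M{c(\kappa^4t^2+M)}.$$
This proves (b) when $M\le c_4\kappa^2t^2$, for any fixed absolute constant $c_4$.

**Low SNR.** Suppose now that $M>c_4\kappa^2t^2$, with $c_4$ large. Take $L=[te_1,\dots,te_{r-1},g]$ and $R_2=\beta e_re_1^T$ for $|\beta|\le1$. The last $m$ entries of $g$ are independent $\mathcal N(0,2t^2/m)$ variables, and the others are zero.

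The averaged model has constant mean. As in (21), its information is at most $c\kappa^2t^4/M$. Clip $\hat\beta$ to $[-1,1]$, which cannot increase its error. If $\|g\|\ge t$, then (17) applies and $v\le2/t^2$. The complementary event has probability at most $e^{-m/16}$. Since $t^4\ge M$, (18) with $w=1$ gives
$$\frac{2\rho}{t^2}+4e^{-m/16}\ge\frac M{c\kappa^2t^4}.$$
As $t^2\le M$ and $M$ is large, $\rho\ge M/(c\kappa^2t^2)-1$. For $c_4$ large enough, this implies $\rho\ge1+M/(c\kappa^2t^2)$, which is stronger than required. □

### D. Proof of Theorem 2(c)

Let the noise entries be independent, with variance $1/\kappa$ at the positions $(i,r+1)$ for $i>r$, and variance 1 elsewhere. Take $R_2=\beta e_re_1^T$ for $|\beta|\le\omega=\kappa^{-1/2}$, and $L=[te_1,\dots,te_{r-1},\ell]$. Here $\ell_i=0$ for $i<r$, and
$$\ell_r=\frac{\sqrt2\,t}{\sqrt{1+\beta^2}},\qquad \ell_i=\frac{g_i}{\sqrt{1+\kappa\beta^2}}\quad(i>r),$$
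with independent standard normal $g_i$. Then $s_r(L)\ge t$. Both $W$ and $J$ are diagonal, and
$$\frac1v=\alpha+j\chi,\qquad \alpha=\frac{2t^2}{(1+\beta^2)^2},\qquad j=\frac\kappa{(1+\kappa\beta^2)^2},\qquad \chi=\sum_{i>r}g_i^2.$$
Integration by parts for the $\chi^2_m$ law gives
$$\mathbb E[\chi v]=m\,\mathbb Ev-2\,\mathbb E[j\chi v^2]\ge(m-2)\,\mathbb Ev.$$
Since $(\alpha+j\chi)v=1$, it follows that $\mathbb Ev\le1/w$, where $w=\alpha+(m-2)j$.

In the averaged model, row $r$ carries information $\alpha$ about $\beta$. For $i>r$, the pair $(Y_{ir},\sqrt\kappa\,Y_{i,r+1})$ is centered Gaussian with covariance $I+zz^T$, where $z=(\cos\phi,\sin\phi)^T$ and $\phi=\arctan(\sqrt\kappa\beta)$. It carries information $1/2$ about $\phi$, and hence $j/2$ about $\beta$. Thus $\mathcal I=\alpha+mj/2$.

Now apply (19) with $\Lambda=\kappa(m-4)/8$, $k=4$ and $\bar w=2t^2+\kappa m$. Its conditions hold for $m\ge640$, and it yields
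$$\rho\ge1+\frac{\kappa(m-4)}{16(2t^2+\kappa m)}\ge1+\frac{\delta_0^2}{64(2+\delta_0^2)}.$$
For $\delta_0\le1$ this proves (c). □
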